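\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Vf}{\boldsymbol{V}}
\newcommand{\Af}{\boldsymbol{A}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Lan}{\mathfrak{L}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}

\title[A sharp threshold for the Burgers-Huxley equation with kernel]{The generalized Burgers-Huxley equation with kernel: a sharp threshold for target-independent stabilization, and chaos on an interval}
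\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article, we ask whether one feedback operator can stabilize all steady states of the generalized Burgers-Huxley equation with an exponential kernel, for all stationary forces, in a bounded domain $\Omega\subset\R^d$, $d\in\{1,2,3\}$. For each decay rate $\nu\ge0$ smaller than that of the kernel, we find an explicit threshold for the ratio of reaction to squared advection. Above the threshold, a single finite-rank feedback, acting on a region whose complement has small measure, locally stabilizes every steady state at rate $\nu$. Below it, every bounded linear feedback, even one acting on all of $\Omega$, leaves arbitrarily many eigenvalues to the right of $-\nu$ at suitable smooth steady states. We then consider the uncontrolled equation on an interval, below the threshold for $\nu=0$. By choosing only the stationary force, any finite-dimensional flow with a trapping region is reproduced, up to a change of time scale and an arbitrarily small error per unit time, on an open set of initial states and histories. In particular, some smooth stationary force produces positive topological entropy. Without memory, all bounded solutions on an interval converge.
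\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Burgers-Huxley equation with memory; Simultaneous stabilization; Non-constant steady state; Realization of vector fields; Topological entropy.\\
\noindent\textbf{MSC Classification (2020).} 93D15 $\cdot$ 35R09 $\cdot$ 35B32 $\cdot$ 37L10

\section{Introduction}
A fading memory in the diffusion term is dissipative in the energy estimate, but it destroys the maximum principle. For the \emph{generalized Burgers-Huxley equation (GBHE)}, the maximum principle is what prevents a large steady state from being destabilized by its own advection. We determine when memory removes this protection, and what can happen once it does.

\subsection{Model problem}
Fix a bounded domain $\Omega\subset\R^d$, $d\in\{1,2,3\}$, with smooth boundary $\Gamma$, an open set $\Oc\subset\Omega$, and coefficients $\alpha,\beta,\eta,\kappa,\lambda>0$, $\gamma\in(0,1)$, $\delta\in\{1,2,\dots\}$. Put
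\[
\Nc(y)=\alpha y^\delta\sum_{i=1}^d\frac{\partial y}{\partial x_i}+\beta y(y^\delta-1)(y^\delta-\gamma).
\]
We study the GBHE with kernel in its coupled form
\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
&y_t-\eta\Delta y-\kappa\Delta z+\Nc(y)=f_\infty+u\chi_\Oc &&\text{in }\Omega\times(0,\infty),\\
&z_t+\lambda z-y=0 &&\text{in }\Omega\times(0,\infty),\\
&y=z=0 &&\text{on }\Gamma\times(0,\infty),\\
&y(0)=y_0,\quad z(0)=z_0 &&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
Here $f_\infty$ is a stationary force, $u$ is the control, and $z(t)=e^{-\lambda t}z_0+\int_0^te^{-\lambda(t-s)}y(s)\,ds$. The datum $z_0$ records the history before time zero.

The equilibria for $u=0$ are the pairs $(y_\infty,y_\infty/\lambda)$ with
\begin{equation}\label{eq:steady}
-(\eta+\kappa/\lambda)\Delta y_\infty+\Nc(y_\infty)=f_\infty .
\end{equation}
As $f_\infty$ ranges over $L^2(\Omega)$, every real $y_\infty\in H^2(\Omega)\cap H^1_0(\Omega)$ occurs, and we call any such function a \emph{steady state}. We consider controls of the form
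\begin{equation}\label{eq:fb}
u=K(y-y_\infty,\;z-y_\infty/\lambda),\qquad K\in\mathcal L\big(L^2(\Omega)\times L^2(\Omega),L^2(\Omega)\big),
\end{equation}
where the operator $K$ does not depend on $y_\infty$.

\subsection{Literature survey}
Akram and Mitra \cite{AM} stabilized the viscous Burgers equation with memory around zero by a Riccati feedback. Akram, Bag and Mohan treated non-constant steady states, for the Navier-Stokes equations with memory in \cite{ABM2} and for \eqref{eq:model} in \cite{ABM}. The latter work is our starting point. Its feedback operator is designed for a constant coefficient system, so it is independent of the target. It is shown to give any prescribed rate $\nu<\lambda$ provided that $\|y_\infty\|_{H^2(\Omega)}$ is small. Khan, Mahajan and Rodrigues \cite{KMR} stabilized linear equations with memory and arbitrary bounded coefficients, with gains and numbers of actuators that depend on the size of those coefficients. Riccati designs for constant coefficients are developed in \cite{SAMN,SN}, and boundary feedback for the Burgers equation with memory in \cite{SK}. These works do not decide whether the smallness of $y_\infty$ in \cite{ABM} reflects a real obstruction.

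Without memory, bounded solutions on an interval converge to steady states, by theorems of Zelenyak \cite{Zel} and Matano \cite{Mat}. Memory is known to create oscillatory instabilities in diffusion equations \cite{ODRK,DFG}. The realization of vector fields on centre manifolds goes back to Fiedler and Pol\'a\v{c}ik \cite{FP}, who used a spatially nonlocal term, and to Pol\'a\v{c}ik \cite{Pol} and Dancer and Pol\'a\v{c}ik \cite{DP} in higher dimensions. Vakulenko \cite{Vak} obtained such results for reaction-diffusion systems by adjusting sources and diffusion coefficients. In our setting the interval and all coefficients are fixed, and only $f_\infty$ is free.

\subsection{Methodology, contributions and novelty}
The results are governed by the two numbers
\begin{equation}\label{eq:theta}
\theta=\frac{(2\delta+1)\beta}{d\,\alpha^2},\qquad
\Theta(\nu)=\frac{\kappa^2}{8\eta\,\big(\eta(\lambda-\nu)+\kappa\big)\big(2\eta(\lambda-\nu)+\kappa\big)},\qquad 0\le\nu<\lambda .
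\end{equation}
\begin{itemize}
\item If $\theta>\Theta(\nu)$ and $|\Omega\setminus\Oc|$ is small, one explicit feedback of finite rank locally stabilizes every steady state at rate $\nu$ (Theorem \ref{th:stab}).
\item If $\theta<\Theta(\nu)$, no operator $K$ as in \eqref{eq:fb} gives the rate $\nu$ for all the linearized systems, even when $\Oc=\Omega$. The number of eigenvalues to the right of $-\nu$ is unbounded over the steady states (Theorem \ref{th:nostab}).
\item If $d=1$ and $\theta<\Theta(0)$, the uncontrolled equation approximately realizes every finite-dimensional flow with a trapping region (Theorem \ref{th:univ}). For some smooth force it has positive topological entropy (Corollary \ref{cor:chaos}).
\end{itemize}
On a sufficiently short interval this gives a dichotomy without any control. For $\theta>\Theta(0)$, all steady states of all forces are exponentially stable. For $\theta<\Theta(0)$, some forces produce chaos. Since $\Theta(0)>0$, the second case occurs for arbitrarily weak memory once $\alpha$ is large. We do not treat the equality $\theta=\Theta(\nu)$.

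The mechanism is that a mode $e^{st}$ feels the complex viscosity $\mu(s)=\eta+\kappa/(s+\lambda)$. Consider a steady state of height $\ell^{-1/\delta}$ that varies on a short length $\ell$. Diffusion, advection and the leading reaction term are then all of order $\ell^{-2}$, while the time derivative is negligible. To leading order, $s$ enters only through $\mu(s)$. The stable side follows from an $L^p$ estimate with $p=1/\cos^2(\frac12\arg\mu(s))$, in the spirit of the $L^p$-dissipativity theory of Cialdea and Maz'ya \cite{CM}; see also \cite{Pog}. The advection profile $a/x_1$ shows that this estimate is optimal.

For the dynamics, we place several marginally stable profiles side by side. This creates an imaginary eigenvalue of any prescribed order, with a complete unfolding and with the remaining spectrum stable. We prove that one cubic coefficient can be made nonzero. This single coefficient, together with the freedom in the spectrum, produces a family of resonant amplitude equations which is rich enough to imitate any vector field. The last step uses systems of population type, an idea we take from \cite{KV}.

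\subsection{Preliminaries and notations}
We rotate the coordinates so that $\sum_i\partial/\partial x_i$ becomes $\sqrt d\,\partial_1$. The norm of $L^2$ is written $\|\cdot\|$. Spaces are complexified in spectral arguments, and transposes refer to the bilinear pairing $\int\psi w$. The phase space is
\[
\Vf=W^{1,r}_0(\Omega)\times W^{1,r}_0(\Omega),\qquad r=2\ \text{ if }d=1,\qquad r=4\ \text{ if }d=2,3.
\]
Suppose that a holomorphic function has a zero of order $n$. The \emph{Weierstrass polynomial} of a nearby function is the monic polynomial of degree $n$ that has the same zeros near this point. It depends smoothly on the function. We also use the following two classical results.

\begin{Theorem}[Tikhonov's theorem \cite{Tik}]\label{th:tik}
Consider a smooth system $\dot x=F(x,\xi)$, $\dot\xi=HG(x,\xi)+G_1(x,\xi)$ on a product $O\times O'$ of open sets. Assume that for each $x$ the equation $\dot\xi=G(x,\xi)$ has a linearly stable equilibrium $\xi_*(x)$, smooth in $x$, which attracts all of $O'$. Assume also that the solutions of $\dot x=F(x,\xi_*(x))$ starting in a compact set $O_1\subset O$ exist on $[0,1]$. Then, as $H\to\infty$, $x(t)$ converges uniformly on $[0,1]$ to the solution of this reduced equation, and $\xi(1)-\xi_*(x(1))\to0$. The convergence is uniform for initial data in compact subsets of $O_1\times O'$.
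\end{Theorem}

\begin{Theorem}[Centre manifold {\cite[Chapter 6]{Hen}}]\label{th:cm}
Consider a semilinear parabolic equation in the sense of \cite{Hen}, smooth in the unknown and in a parameter $p$, with equilibrium $0$. Assume that at $p=p_0$ the spectrum of the linearization consists of finitely many imaginary eigenvalues of finite multiplicity and a part with negative spectral bound. For $p$ near $p_0$, let $(a,U^s)$ be the corresponding spectral components of the unknown. Then there is a locally invariant manifold $U^s=h_p(a)=O(|a|^2)$, of any prescribed finite smoothness in $(a,p)$. Moreover, as long as a solution stays in a fixed small ball,
\[
\|U^s(t)-h_p(a(t))\|\le Ce^{-ct}\|U^s(0)-h_p(a(0))\|
\]
in the norm of the phase space, with $C,c>0$ independent of $p$.
\end{Theorem}

\subsection{Organization}
Section \ref{sec:lin} introduces the linearized operator and explains where $\Theta(\nu)$ comes from. The two theorems on feedback are proved in Section \ref{sec:stab}. Section \ref{sec:spec} constructs steady states with a prescribed critical spectrum, and Section \ref{sec:dyn} studies the dynamics near them. The cubic coefficient is handled in Appendix \ref{app}.

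\section{Linearized operator}\label{sec:lin}
For a steady state $y_\infty$, set $b=\sqrt d\,\alpha y_\infty^\delta\in L^\infty(\Omega)$ and $\varsigma=\beta(1+\gamma)(\delta+1)/(\sqrt d\,\alpha)$. For $\Re s>-\lambda$, define operators from $H^1_0(\Omega)$ to $H^{-1}(\Omega)$ by
\begin{equation}\label{eq:T}
\begin{aligned}
T(s)w&=sw-\mu(s)\Delta w+\partial_1(bw)+(\theta b^2-\varsigma b+\beta\gamma)w,\qquad \mu(s)=\eta+\frac{\kappa}{s+\lambda},\\
T_K(s)w&=T(s)w-\chi_\Oc K\Big(w,\frac{w}{s+\lambda}\Big).
\end{aligned}
\end{equation}
The pair $e^{st}(w,w/(s+\lambda))$ solves the linearization of \eqref{eq:model}, \eqref{eq:fb} exactly when $T_K(s)w=0$. If this holds for some $w\ne0$, we call $s$ an \emph{eigenvalue}. We use the same word for other operator families.

Since $\Re\mu(s)\ge\eta$, the family $T_K$ is holomorphic and Fredholm of index zero. Suppose that $T_K(s)w=0$ with $\Re s\ge-\nu>-\lambda$, and test with $\bar w$. The real part gives $\|\nabla w\|\le C\|w\|$, and the full identity then gives $|s|\le C$. By the analytic Fredholm theorem, there are finitely many eigenvalues in $\{\Re s\ge-\nu\}$.

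To define the nonlinear semiflow, let $K$ be bounded on $L^r$ as well. Put $w=y-y_\infty$, $v=z-y_\infty/\lambda$, $\widetilde w=w+\frac\kappa\eta v$ and $\nu_0=\lambda+\frac\kappa\eta$. Then
\begin{equation}\label{eq:semi}
\begin{aligned}
\widetilde w_t&=\eta\Delta\widetilde w+\tfrac\kappa\eta(\widetilde w-\nu_0v)-\big(\Nc(y_\infty+w)-\Nc(y_\infty)\big)+\chi_\Oc K(w,v),\\
v_t&=\widetilde w-\nu_0v .
\end{aligned}
\end{equation}
The operator $\operatorname{diag}(-\eta\Delta,\nu_0)$ is sectorial in $X=L^r\times W^{1,r}_0$, with $X^{1/2}=\Vf$. The other terms form a continuous polynomial map $\Vf\to X$, because $H^2\subset W^{1,r}\subset L^\infty$. Hence the theory of \cite{Hen} applies, and we denote the local semiflow by $\Phi_t$.

Let $\Af$ be the linear part of \eqref{eq:semi}. Eliminating $v$ reduces the equation $(s-\Af)(\widetilde w,v)=(F_1,F_2)$ to the inversion of $T_K(s)$ with a right-hand side in $L^r$. When $F_2=0$, it gives $w=T_K(s)^{-1}F_1$. By elliptic regularity, the spectrum of $\Af$ in $\{\Re s>-\lambda\}$ therefore consists of the eigenvalues of $T_K$, and $(s-\Af)^{-1}$ and $T_K(s)^{-1}$ have poles of the same order.

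\begin{Lemma}\label{lem:disc}
Let $0\le\nu<\lambda$. The map $\zeta(s)=1/\mu(s)$ sends $\{\Re s\ge-\nu\}\cup\{\infty\}$ bijectively onto a closed disc $\D_\nu\subset\{\Re\zeta>0\}$, and
\[
\max_{\zeta\in\D_\nu}\tfrac12\big(|\zeta|-\Re\zeta\big)=\Theta(\nu).
\]
\end{Lemma}
\begin{proof}
The map is a real M\"obius transformation, and the image has diameter $[\zeta(-\nu),1/\eta]$. Its centre $c$ and radius $R<c$ are given by
\[
2c=\frac{2\eta(\lambda-\nu)+\kappa}{\eta(\eta(\lambda-\nu)+\kappa)},\qquad 2R=\frac{\kappa}{\eta(\eta(\lambda-\nu)+\kappa)} .
\]
The inequality $|\zeta-c|\le R$ is equivalent to $2c(|\zeta|-\Re\zeta)\le R^2-(|\zeta|-c)^2$. The boundary circle contains a point with $|\zeta|=c$, so the maximum is $R^2/(4c)=\Theta(\nu)$.
\end{proof}

\begin{Lemma}\label{lem:euler}
Let $\theta<\Theta(\nu)$ and $N\ge1$. There are $a>0$ and $R>1$ such that
\begin{equation}\label{eq:euler}
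-\zeta^{-1}w''+\Big(\frac ax\,w\Big)'+\theta\frac{a^2}{x^2}\,w=0,\qquad w(1)=w(R)=0,
\end{equation}
has a nonzero solution for at least $N$ distinct $\zeta$ in the interior of $\D_\nu$, and for no $\zeta>0$.
\end{Lemma}
\begin{proof}
By Lemma \ref{lem:disc}, some interior point $\xi+i\xi'$ of $\D_\nu$ has modulus larger than $\xi+2\theta$. This means $\xi'^2>4\theta(\xi+\theta)$. Take $a=1/(\xi+2\theta)$. The function $x^\rho$ solves the differential equation when $\rho^2-(1+a\zeta)\rho+a\zeta(1-\theta a)=0$. The discriminant of this quadratic is $a^2[(\zeta-\xi)^2+4\theta(\xi+\theta)]$. A nonzero solution of \eqref{eq:euler} exists exactly when the two roots differ by a nonzero multiple of $2\pi i/\log R$, that is, when
\[
\zeta=\xi\pm i\Big(4\theta(\xi+\theta)+\Big(\frac{2\pi j}{a\log R}\Big)^2\Big)^{1/2},\qquad j=1,2,\dots .
\]
As $R\to\infty$, arbitrarily many of these points lie in any given neighbourhood of $\xi+i\xi'$.
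\end{proof}

\section{Stabilizability around every steady state}\label{sec:stab}

\subsection{Stabilizability above the threshold}
We begin with a pointwise inequality.

\begin{Proposition}\label{pp:form}
Let $\theta>\Theta(\nu)$. There is $c_0>0$ with the following property. For every $\mu=|\mu|e^{i\phi}$ with $1/\mu\in\D_\nu$ and $|\phi|<\pi/2$, there is $p\in(1,2)$ such that, for all $X,Y,b\in\R$,
\begin{equation}\label{eq:form}
\Re\Big\{e^{-i\phi/2}\Big[\big(\mu(X+iY)-b\big)\big((p-1)X-iY\big)+\theta b^2\Big]\Big\}\ge c_0(X^2+Y^2+b^2).
\end{equation}
\end{Proposition}
\begin{proof}
Positive definiteness is an open condition and $\D_\nu$ is compact, so it suffices to treat each $\mu$ separately. If $\phi=0$, the form is $\mu((p-1)X^2+Y^2)-(p-1)bX+\theta b^2$. It is positive definite for $0<p-1<4\mu\theta$.

If $\phi\ne0$, put $\tau=\tan(\phi/2)$ and $p=1+\tau^2$. Then $0<|\tau|<1$, and the left-hand side of \eqref{eq:form} equals $\cos(\phi/2)$ times
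\[
|\mu|\frac{3-\tau^2}{4}(\tau X+Y)^2+|\mu|\frac{1+\tau^2}{4}(\tau X-Y)^2-\tau b(\tau X-Y)+\theta b^2 .
\]
This is positive definite if $\theta>\tau^2/(|\mu|(1+\tau^2))$. With $\zeta=1/\mu$, the last number is $\frac12(|\zeta|-\Re\zeta)$, which is at most $\Theta(\nu)$.
\end{proof}

For $h>0$, let $P_hw$ be obtained by extending $w$ by zero and averaging it over each cube of a grid of side $h$. This operator has finite rank. Put $P_0=I$.

\begin{Theorem}\label{th:stab}
Let $0\le\nu<\lambda$ and $\theta>\Theta(\nu)$. There are $k_0,m_0>0$, depending only on $\nu$, $d$ and the coefficients, such that the following holds whenever $|\Omega\setminus\Oc|\le m_0$, $k\ge k_0$ and $0\le h\le1/k$. For every steady state $y_\infty$, the feedback
\[
u=-kP_h(y-y_\infty)
\]
leaves no eigenvalue in $\{\Re s\ge-\nu\}$. Consequently, with $U_\infty=(y_\infty,y_\infty/\lambda)$, there are $C,\epsilon>0$, which may depend on $y_\infty$, such that the closed loop solutions satisfy
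\[
\|\Phi_tU_0-U_\infty\|_{\Vf}\le Ce^{-\nu t}\|U_0-U_\infty\|_{\Vf}\quad\text{for all }t\ge0,\quad\text{whenever }\|U_0-U_\infty\|_{\Vf}\le\epsilon .
\]
The case $\Oc=\emptyset$ is included if $|\Omega|\le m_0$.
\end{Theorem}
\begin{proof}
Let $T_K(s)w=0$ with $\Re s\ge-\nu$, and take $\phi$ and $p$ from Proposition \ref{pp:form} for $\mu=\mu(s)$.

\step{1} We test the equation with $e^{-i\phi/2}\bar w\max(|w|,\epsilon)^{p-2}$ and take real parts. On $\{|w|>\epsilon\}$, write $\nabla w=w(X+iY)$ with $X,Y\in\R^d$. Then
\[
\nabla(\bar w|w|^{p-2})=\bar w|w|^{p-2}\big((p-1)X-iY\big).
\]
So \eqref{eq:form} applies in each coordinate, with $b$ replaced by $0$ in all but the first. On $\{|w|\le\epsilon\}$, the terms involving $\mu\Delta w$, $\partial_1(bw)$ and $\theta b^2w$ give an integrand bounded below by
\[
\epsilon^{p-2}\big(2^{-1/2}\eta|\nabla w|^2-|b||w||\nabla w|\big)\ge-C\|b\|_{L^\infty}^2\epsilon^p .
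\]
Furthermore, $|\sin(\phi/2)|\le|\Im\mu|/\eta\le\kappa|\Im s|/(\eta|s+\lambda|^2)$, and hence $\Re(e^{-i\phi/2}s)\ge-\nu-\kappa/\eta$.

Set $G=\int_{\{w\ne0\}}|w|^{p-2}|\nabla w|^2$ and $M=\int_\Omega|w|^p$. Letting $\epsilon\to0$, we obtain
\[
c_0G+c_0\int_\Omega b^2|w|^p+\frac k{\sqrt2}\int_\Oc|w|^p\le\Big(\nu+\frac\kappa\eta\Big)M+\varsigma\int_\Omega|b||w|^p+k\|w-P_hw\|_{L^p}M^{1-1/p}.
\]
In particular, $G$ is finite.

\step{2} The Poincar\'e inequality on cubes and H\"older's inequality give
\[
\|w-P_hw\|_{L^p}\le C_dh\|\nabla w\|_{L^p}\le C_dh\,G^{1/2}M^{1/p-1/2},
\]
with $C_d$ independent of $p\in[1,2]$. Since $kh\le1$, Young's inequality yields
\[
G+k\int_\Oc|w|^p\le C_0M,
\]
where $C_0$ depends only on $\nu$, $d$ and the coefficients. The function $|w|^{p/2}$ belongs to $H^1_0(\Omega)$, and the square of its $H^1$ norm is at most $G+M$. The embedding $H^1(\R^d)\subset L^4(\R^d)$ now gives
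\[
M=\int_\Oc|w|^p+\int_{\Omega\setminus\Oc}|w|^p\le\Big(\frac{C_0}{k_0}+C\sqrt{m_0}\,(C_0+1)\Big)M .
\]
For large $k_0$ and small $m_0$, this forces $w=0$. Thus the spectral bound of $\Af$ is less than $-\nu$, and the nonlinear estimate is the principle of linearized stability \cite[Theorem 5.1.1]{Hen}.
\end{proof}

\subsection{Loss of stabilizability below the threshold}
The next lemma transfers eigenvalues from a limit problem to the problems approximating it.

\begin{Lemma}\label{lem:pers}
Let $H_j$ and $H$ be closed subspaces of $H^1_0(\Omega')$, where $\Omega'$ is bounded and open. Let $S_j(s):H_j\to H_j'$ and $S(s):H\to H'$ be holomorphic Fredholm families of index zero on $\{\Re s>-\nu\}$, with $S$ invertible at some point. Assume the following along every subsequence: if $s_j\to s$ in this half-plane, $S_j(s_j)w_j=F_j\to F$ in $L^2$, and $(w_j)$ is bounded in $L^2$, then a subsequence of $(w_j)$ converges in $L^2$ to a solution $w\in H$ of $S(s)w=F$. If $S$ has at least $N$ distinct eigenvalues, then so does $S_j$ for all large $j$.
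\end{Lemma}
\begin{proof}
The eigenvalues of $S$ are isolated. Take a small closed disc centred at one of them, $s_*$, and containing no other. Suppose that $S_j$ is invertible on the disc along a subsequence. The norms of $S_j^{-1}$ in $\mathcal L(L^2)$ are uniformly bounded on the boundary circle, since otherwise the assumption would produce an eigenvalue of $S$ there. By the maximum principle, they are bounded at $s_*$. The assumption then shows that $S(s_*)w=F$ is solvable for every $F\in L^2$. So $S(s_*)$ has dense range and is invertible, a contradiction.
\end{proof}

\begin{Theorem}\label{th:nostab}
Let $0\le\nu<\lambda$ and $\theta<\Theta(\nu)$. For every open set $\Oc\subset\Omega$, every $K$ as in \eqref{eq:fb} and every $N\ge1$, there is a nonnegative steady state $y_\infty\in C_c^\infty(\Omega)$ for which $T_K$ has at least $N$ distinct eigenvalues in $\{\Re s>-\nu\}$.
\end{Theorem}
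\begin{proof}
We apply Lemma \ref{lem:pers} four times. Each time, testing with $\bar w_j$ bounds $(w_j)$ in $H^1_0$. So a subsequence converges weakly in $H^1_0$ and strongly in $L^2$, and only the limit equation has to be identified.

\step{1} Take $a$ and $R$ from Lemma \ref{lem:euler}. On the box $Z=(1,R)\times(0,R')^{d-1}$, consider the Dirichlet problem for
\[
S(s)w=-\mu(s)\Delta w+\partial_1(aw/x_1)+\theta a^2w/x_1^2 .
\]
On the first transverse mode, this is \eqref{eq:euler} with the extra term $\mu(s)(d-1)(\pi/R')^2w$. By Lemma \ref{lem:pers}, $S$ has $N$ eigenvalues in $\{\Re s>-\nu\}$ once $R'$ is large. For real $s$, the transpose $-\mu\Delta-(a/x_1)\partial_1+\theta a^2/x_1^2$ obeys the weak maximum principle, so $S(s)$ is invertible.

\step{2} Fix $x_0\in\Omega$, and let $Z_\ell=x_0+\ell Z\Subset\Omega$. Define $b=a/(x-x_0)_1$ on $Z_\ell$ and $b=1$ elsewhere, and form $T_K$ by \eqref{eq:T} with this $b$. Restrict the trial and test functions to $H^1_0(Z_\ell)$. After rescaling to $Z$ and multiplying by $\ell^2$, the restricted family differs from $S(s)$ by $O(\ell)$ in $\mathcal L(L^2(Z))$, locally uniformly in $s$. Indeed, the term $\varsigma b$ contributes $O(\ell)$, while $s$, $\beta\gamma$ and $K$ contribute $O(\ell^2)$. We fix $\ell$ so small that the restricted family has $N$ eigenvalues.

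\step{3} On $H^1_0(\Omega)$, consider $T_K(s)+\theta q\chi_{\Omega\setminus Z_\ell}$ as $q\to\infty$. The energy estimate also bounds $q\int_{\Omega\setminus Z_\ell}|w_j|^2$. Hence limits belong to $H^1_0(Z_\ell)$ and solve the restricted problem of Step 2. We fix $q$ so large that this family has $N$ eigenvalues.

\step{4} Let $b_j=b$ on $Z_\ell$. Outside $Z_\ell$, let $b_j$ equal $1+q$ on parallel slabs of period $1/j$ and volume fraction $1/(1+q)$, and let it vanish between the slabs. Then
\[
b_j\rightharpoonup b,\qquad b_j^2\rightharpoonup b^2+q\chi_{\Omega\setminus Z_\ell}\qquad\text{weakly-$*$ in }L^\infty(\Omega).
\]
Approximate $(b_j/(\sqrt d\,\alpha))^{1/\delta}$ within $1/j$ in $L^2$ by uniformly bounded functions $0\le y_j\in C_c^\infty(\Omega)$. The same limits hold with $\sqrt d\,\alpha y_j^\delta$ in place of $b_j$. Together with the strong $L^2$ convergence of $w_j$, they allow us to pass to the limit in the weak form of \eqref{eq:T}. The limit is the family of Step 3. So $y_\infty=y_j$ has the required property for large $j$.
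\end{proof}

\begin{Remark}
1. The function $\Theta$ increases strictly to $1/(8\eta)$ as $\nu\to\lambda$. Hence, for $\Oc=\Omega$, each rate $\nu<\lambda$ can be achieved for all the linearized systems by a target-independent feedback if and only if $d\alpha^2\le8(2\delta+1)\beta\eta$. The coefficients used in the simulations of \cite{ABM} satisfy this condition.

2. In \cite{ABM} the history is $z_0=0$, which is close to $y_\infty/\lambda$ only for small $y_\infty$. If $\Oc=\Omega$, Theorem \ref{th:stab} covers $z_0=0$ after adding $\frac\kappa\lambda e^{-\lambda t}\Delta y_\infty$ to the control. It suffices to apply the theorem to the pair $(y,\,z+e^{-\lambda t}y_\infty/\lambda)$.
\end{Remark}

\section{Steady states with a prescribed critical spectrum}\label{sec:spec}
From now on $d=1$, $u=0$ and $\theta<\Theta(0)$. We may assume that $0\in\Omega$. Substitute $(y,z)(x,t)=(\alpha\ell)^{-1/\delta}(Y,Z)(x/\ell,t)$. Up to a constant factor, the left-hand side of the first equation in \eqref{eq:model} becomes
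\begin{equation}\label{eq:scaled}
\ell^2Y_t-\eta Y''-\kappa Z''+\Nc_0(Y)-\ell\,\frac{\beta(1+\gamma)}{\alpha}Y^{\delta+1}+\ell^2\beta\gamma Y,
\end{equation}
where
\[
\Nc_0(Y)=Y^\delta Y'+\frac{\theta}{2\delta+1}Y^{2\delta+1}.
\]
We first study the limit $\ell=0$.

\subsection{The limit problem on the line}
A \emph{profile} is a smooth function $b>0$ on $\R$ such that $b-1$ has compact support. For $Y=b^{1/\delta}$, $\Re\zeta>0$ and $\mu=1/\zeta$, put
\[
L_\zeta w=-\mu w''+\Nc_0'(Y)w=-\mu w''+(bw)'+\theta b^2w .
\]
As a map $H^1(\R)\to H^{-1}(\R)$, this is a compact perturbation of the coercive operator with $b\equiv1$. So it is Fredholm of index zero. Define
\[
g=\sqrt\zeta\sqrt{\zeta+4\theta},\qquad \rho_\pm=\tfrac12(g\pm\zeta).
\]
Where $b=1$, the solutions of $L_\zeta w=0$ are spanned by $e^{\rho_+x}$ and $e^{-\rho_-x}$. Those of the transposed equation $-\mu\psi''-b\psi'+\theta b^2\psi=0$ are spanned by $e^{\rho_-x}$ and $e^{-\rho_+x}$. Coercivity excludes imaginary exponents, so $\Re\rho_\pm>0$ by continuity from real $\zeta$. The function $g$ is injective on $\{\Re\zeta>0\}$, and $g'\neq0$ there.

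Let $w$ be the solution equal to $e^{\rho_+x}$ near $-\infty$. Let $\psi$ be the solution of the transposed equation equal to $e^{-\rho_+x}$ near $+\infty$. The \emph{Evans function}
\begin{equation}\label{eq:evans}
E_b(\zeta)=(\mu w'-bw)\psi-\mu w\psi'
\end{equation}
is independent of $x$, holomorphic, and real for real $\zeta$. The coefficient of $e^{\rho_+x}$ in $w$ near $+\infty$ is $E_b/(\mu g)$. Thus $L_\zeta$ is invertible if and only if $E_b(\zeta)\ne0$.

\begin{Lemma}\label{lem:real}
If $\zeta>0$ and $\Re S\ge0$, then $S+L_\zeta$ is invertible. In particular, $E_b$ has no positive zero.
\end{Lemma}
\begin{proof}
An element $\psi$ of the transposed kernel is smooth, tends to zero at infinity, and satisfies $\mu(|\psi|^2)''+b(|\psi|^2)'\ge2\theta b^2|\psi|^2$. So $|\psi|^2$ has no positive maximum, and $\psi=0$.
\end{proof}

\begin{Lemma}\label{lem:versal}
Let $\zeta_1,\dots,\zeta_J$ be distinct zeros of $E_b$ with positive imaginary parts and with orders $n_1,\dots,n_J$. Let $b=1$ on $I=(-\infty,x_0)$. Consider the map that sends a real $h\in C_c^\infty(I)$ to the Weierstrass polynomials of $E_{b+h}$ at these zeros. Its derivative at $h=0$ is surjective. The kernel of the derivative is given by the conditions
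\[
\int h(x)\,x^ke^{g(\zeta_j)x}\,dx=0,\qquad 0\le k<n_j,\quad 1\le j\le J .
\]
\end{Lemma}
\begin{proof}
Differentiate $L_\zeta w=0$ in the direction $h$, multiply by $\psi$ and integrate by parts. This gives $\dot E=\int h(2\theta\psi-\psi')w$. On $I$ we have
\[
w=e^{\rho_+x},\qquad \psi=\frac{E_b}{\mu g}\,e^{-\rho_+x}+c(\zeta)e^{\rho_-x},
\]
where $c$ is holomorphic, and $c(\zeta_j)\ne0$ because $\psi\not\equiv0$. Since $2\theta-\rho_-=\mu g\rho_-$, it follows that
\[
\dot E\equiv\mu g\rho_-c\int h(x)e^{g(\zeta)x}\,dx\pmod{E_b}.
\]
The factor in front of the integral is nonzero at $\zeta_j$. Write $E_b=e_j(\zeta)(\zeta-\zeta_j)^{n_j}$. The variation of the $j$-th Weierstrass polynomial is $\dot E/e_j$ modulo $(\zeta-\zeta_j)^{n_j}$. As $g'\ne0$, it is an invertible linear function of the $n_j$ moments in the statement. The numbers $g(\zeta_j)$ and $\overline{g(\zeta_j)}$ are all distinct. So the functions $x^ke^{g(\zeta_j)x}$ and their conjugates are linearly independent, and the moments of a real $h$ take arbitrary complex values.
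\end{proof}

For $\omega>0$, we say that a profile has \emph{type} $(n,\omega)$ if the only zeros of $E_b$ in $\D_0$ are $\zeta(\pm i\omega)$, and both have order $n$.

\begin{Proposition}\label{pp:type}
For every $n\ge1$, profiles of type $(n,\omega)$ exist for all $\omega$ in some nonempty open interval.
\end{Proposition}
\begin{proof}
\step{1} We find a profile for which $E_b$ has a zero in $\D_0$. With $J=\mu w'-bw$, the equation reads
\begin{equation}\label{eq:first}
w'=\zeta(J+bw),\qquad J'=\theta b^2w .
\end{equation}
So $E_b$ is defined whenever $b-1\in L^2$ is supported in a fixed compact set, and it depends continuously on $b-1\in L^2$. Take $b=a/x$ on $(1,R)$, as in Lemma \ref{lem:euler} with $\nu=0$. Take $b=(q/(\theta\epsilon))^{1/2}$ on the two adjacent intervals of length $\epsilon$, and $b=1$ elsewhere.

As $\epsilon\to0$, the transfer matrix of \eqref{eq:first} across each short interval tends to $\left(\begin{smallmatrix}1&0\\q&1\end{smallmatrix}\right)$. Letting next $q\to\infty$, we find that $q^{-2}E_b$ tends locally uniformly to $e^{\rho_+(1-R)}M_{12}(\zeta)$, where $M$ is the transfer matrix across $(1,R)$. The zeros of $M_{12}$ are the values of $\zeta$ for which \eqref{eq:euler} has a nonzero solution. Hurwitz's theorem and a smoothing of $b$ give the required profile.

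\step{2} Consider the profiles $1+t(b-1)$, $0\le t\le1$. At $t=0$ the Evans function is $\mu g$, which has no zero. Take the least $t$ for which a zero lies in $\D_0$. By Hurwitz's theorem and Lemma \ref{lem:real}, the finitely many zeros in $\D_0$ then lie on $\partial\D_0\setminus\R$.

By Lemma \ref{lem:versal}, the zeros in the upper half-plane can be split and moved in any sufficiently small way. We keep one simple zero $\zeta_*$ on $\partial\D_0$ and move all the others out of $\D_0$. The result has type $(1,\omega)$, where $\zeta_*=\zeta(i\omega)$. A second use of Lemma \ref{lem:versal} embeds it in a continuous family $b_p$, with $p\in\C$ and $|p|\le\epsilon$, such that the only zeros in a fixed neighbourhood of $\D_0$ are the simple zero $\zeta_*+p$ and its conjugate.

\step{3} Put $b(x)=1+\sum_{j=1}^n\big(b_{p_j}(x-jH)-1\big)$, with $H$ large. Across each gap between the supports, the ratio of $e^{-\rho_-x}$ to $e^{\rho_+x}$ decreases by a factor $O(e^{-H\Re g})$. Hence
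\[
\frac{E_b}{\mu g}\longrightarrow\prod_{j=1}^n\frac{E_{b_{p_j}}}{\mu g}\qquad\text{as }H\to\infty,
\]
uniformly near $\D_0$ and for $|p_j|\le\epsilon$. Write the Weierstrass polynomial of $E_b$ in powers of $\zeta-\zeta_*$. Its $n$ lower coefficients converge uniformly to those of $\prod_j(\zeta-\zeta_*-p_j)$.

The limit is a holomorphic map of $(p_1,\dots,p_n)$ into $\C^n$ which vanishes only at the origin, so its Brouwer degree is positive. For large $H$, all the lower coefficients therefore vanish at some point of the polydisc. The corresponding profile has type $(n,\omega)$. Finally, Lemma \ref{lem:versal} lets us move the zero of order $n$ along $\partial\D_0$.
\end{proof}

Let $Q$ and $C$ be the symmetric forms in the expansion
\[
\Nc_0(Y+w)=\Nc_0(Y)+\Nc_0'(Y)w+Q(w,w)+C(w,w,w)+\cdots,
\]
extended complex multilinearly. For a profile of type $(n,\omega)$, write $L^{(j)}=L_{\zeta(ij\omega)}$, and take $w$ and $\psi$ at $\zeta(i\omega)$. Both functions decay exponentially, and $L^{(0)}$ and $L^{(2)}$ are invertible. We define the \emph{cubic coefficient} $\Lan$ by
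\begin{equation}\label{eq:landau}
\begin{gathered}
w_{20}=-(L^{(2)})^{-1}Q(w,w),\qquad w_{11}=-2(L^{(0)})^{-1}Q(w,\bar w),\\
\Lan=\int\psi\,\big[2Q(w,w_{11})+2Q(\bar w,w_{20})+3C(w,w,\bar w)\big]\,dx .
\end{gathered}
\end{equation}
Whether $\Lan$ vanishes does not depend on the normalization of $w$ and $\psi$.

\begin{Proposition}\label{pp:landau}
For every $n\ge1$, there are $\omega>0$ and a profile of type $(n,\omega)$ with $\Lan\ne0$.
\end{Proposition}
The proof is given in Appendix \ref{app}.

\subsection{The problem on the interval}
For a steady state on $\Omega$, let $w\not\equiv0$ solve the differential equation $T(s)w=0$ and vanish at the left endpoint. Let $\psi\not\equiv0$ solve the transposed equation and vanish at the right endpoint. We choose both holomorphic in $s$, and define $E(s)$ by \eqref{eq:evans}. The zeros of $E$ are the eigenvalues.

At a zero $s_j$, integration by parts gives $E'(s_j)=\int\psi\,T'(s_j)w$. If this number is nonzero, then $T^{-1}$ has a simple pole at $s_j$, and
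\begin{equation}\label{eq:res}
\operatorname*{Res}_{s=s_j}T(s)^{-1}F=\frac{\int\psi F}{E'(s_j)}\,w .
\end{equation}
In that case $s_j$ is an algebraically simple eigenvalue of $\Af$. We define $\Lan$ on $\Omega$ by \eqref{eq:landau}, with $T(ij\omega)$ and $\Nc$ in place of $L^{(j)}$ and $\Nc_0$.

\begin{Theorem}\label{th:family}
Let $d=1$, $\theta<\Theta(0)$ and $n\ge1$. There are $\omega>0$ and a smooth family of steady states $y_p\in C_c^\infty(\Omega)$, with $p$ near $0\in\R^{2n}$, such that:
\begin{itemize}
\item[(a)] for $p=0$, the only eigenvalues in $\{\Re s\ge0\}$ are $\pm i\omega$, and $\Lan\ne0$;
\item[(b)] near $(i\omega,0)$ we have $E(s,p)=e(s,p)P_p(s-i\omega)$, where $e\ne0$, $P_p$ is monic of degree $n$, and $P_0(s)=s^n$;
\item[(c)] the map $p\mapsto P_p$ is a local diffeomorphism into the monic complex polynomials of degree $n$.
\end{itemize}
\end{Theorem}
\begin{proof}
Take the profile $b$ of Proposition \ref{pp:landau}. By Lemma \ref{lem:versal}, there is a family $b_p=b+\sum_{j=1}^{2n}p_jh_j$ whose Weierstrass polynomial at $\zeta(i\omega)$ depends locally diffeomorphically on $p$. This remains true in the local coordinate $s$. Let $I_0$ be a compact interval outside which $b_p=1$.

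On $I_\ell=\Omega/\ell$, take the steady state $\chi_\ell b_p^{1/\delta}$ of the scaled equation. Here $\chi_\ell\in C_c^\infty(I_\ell;[0,1])$ equals $1$ at distance at least $\ell$ from the endpoints. Let $T_\ell(s)$ be the linearized family associated with \eqref{eq:scaled}. We use the full $H^1$ norm and extend functions by zero. The $L^2$ norm of $v\in H^1_0(I_\ell)$ on the two end layers is at most $\ell\|v'\|$. Therefore
\begin{equation}\label{eq:close}
\|T_\ell(s)-\ell^2s-L_{\zeta(s)}\|_{H^1_0(I_\ell)\to H^{-1}(I_\ell)}=O(\ell),
\end{equation}
uniformly in $s$ and small $p$.

\step{1} Let $s$ be near $i\omega$. The transfer matrices of $(w,J)$ and $(\psi,\psi')$ across the end layers are $I+O(\ell)$. Between these layers and $I_0$, the equations are those of the limit problem with $b=1$ and with $\theta$ replaced by a constant $\theta+O(\ell)$. Dirichlet data have a nonzero component along the exponential that grows towards $I_0$. Normalize the coefficient of that exponential to be one. Then the two solutions converge in $C^1(I_0)$, as $\ell\to0$, to the solutions $w$ and $\psi$ on the line.

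Thus $E_\ell(s,p)\to E_{b_p}(\zeta(s))$, uniformly for $s$ near $i\omega$ and for complex $p$ near $0$. By holomorphy, the derivatives converge as well. The inverse function theorem gives real parameters $p_\ell\to0$ at which $i\omega$ is a zero of order $n$ and the Weierstrass polynomial has an invertible derivative in $p$.

\step{2} We prove a compactness property at $p=p_\ell$. Let $\ell\to0$ along a sequence, with $\Re s_\ell\ge0$, $\zeta(s_\ell)\to\zeta$ and $\ell^2s_\ell\to S$. Suppose that $v_\ell\in H^1_0(I_\ell)$ is bounded and that $T_\ell(s_\ell)v_\ell=F_\ell$ on $I_\ell$, where $F_\ell\to F$ in $H^{-1}(\R)$. We claim that a subsequence converges strongly in $H^1(\R)$ to a solution of $(S+L_\zeta)v=F$.

By \eqref{eq:close}, a weak limit $v$ solves this equation. Choose $\tilde v_\ell\in H^1_0(I_\ell)$ converging strongly to $v$, and put $d_\ell=v_\ell-\tilde v_\ell$. Then $(S+L_\zeta)d_\ell\to0$ in $H^{-1}(I_\ell)$, and $d_\ell\to0$ in $L^2(I_0)$. The claim follows from
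\[
\Re\int\bar d_\ell\,(S+L_\zeta)d_\ell\ge c\|d_\ell\|_{H^1}^2-C\|d_\ell\|_{L^2(I_0)}^2 .
\]
The same argument applies to the transposed operators.

\step{3} Let $s_\ell$ be eigenvalues with $\Re s_\ell\ge0$. Testing with the conjugate eigenfunction, as in Section \ref{sec:lin}, bounds $\ell^2|s_\ell|$. By Step 2, normalized eigenfunctions converge along a subsequence to a nonzero element of the kernel of $S+L_\zeta$. If $|s_\ell|\to\infty$, then $\zeta=1/\eta$, which contradicts Lemma \ref{lem:real}. Hence $(s_\ell)$ is bounded, $S=0$, and the only possible limit points are $\pm i\omega$. By Step 1, $s_\ell=\pm i\omega$ for small $\ell$.

Step 2 also shows that the normalized eigenfunctions and transposed eigenfunctions at $i\omega$ converge in $H^1$, along a subsequence, to nonzero multiples of $w$ and $\psi$. Write the advection term in divergence form. The coefficients of the quadratic and cubic forms then converge boundedly and pointwise, so these forms send sequences converging in $H^1$ to sequences converging in $H^{-1}$.

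The second order terms in \eqref{eq:landau} stay bounded in $H^1$. Otherwise, normalizing them and using Step 2 would give a nonzero element of the kernel of $L^{(0)}$ or $L^{(2)}$. By Step 2 they converge. The cubic coefficient therefore converges along a subsequence to a nonzero number. It remains to fix a small $\ell$ in this subsequence, move the origin of the parameters to $p_\ell$, and undo the scaling.
\end{proof}

\section{Dynamics around a non-constant steady state}\label{sec:dyn}
Let $\Bc\subset(0,\infty)^m$ be the closure of a bounded smooth domain. Let $V$ be a $C^1$ vector field, defined near $\Bc$, which points strictly inward on $\partial\Bc$. Denote its flow by $\varphi_t$, and fix $\varepsilon>0$. Any trapping region can be translated into $(0,\infty)^m$, so positivity is only a normalization.

\subsection{The amplitude system}
For $M\ge m$ and $Z\in\C^M$, put $\pi(Z)=(|Z_1|^2,\dots,|Z_m|^2)$. Consider compact sets of the form
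\[
\Kc=\{Z\in\C^M:\ \pi(Z)\in\Bc,\ Z_j\in\Kc_j\text{ for }j>m\},
\]
where each $\Kc_j$ is a closed disc or annulus centred at $0$. We call $\Kc$ a \emph{block} for a differential equation on $\C^M$ if every solution starting in $\Kc$ exists on $[0,1]$ and satisfies
\begin{equation}\label{eq:block}
Z(1)\in\operatorname{int}\Kc,\qquad |\pi(Z(t))-\varphi_t(\pi(Z(0)))|<\varepsilon\quad\text{for }0\le t\le1 .
\end{equation}
By compactness, a block of a polynomial equation persists under small changes of the coefficients. Both $\Kc$ and $\pi$ are invariant under rotations of the individual phases.

\begin{Proposition}\label{pp:ode}
There are $M\geq m$, distinct real numbers $\xi_1,\dots,\xi_M$, real numbers $\sigma_j$ and nonzero complex numbers $c_j$ such that the system
\begin{equation}\label{eq:amp}
\dot Z_j=\sigma_jZ_j+c_j\sum_{\xi_k-\xi_l+\xi_q=\xi_j}Z_k\bar Z_lZ_q,\qquad 1\le j\le M,
\end{equation}
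has a block. The sum runs over ordered triples $(k,l,q)$.
\end{Proposition}
\begin{proof}
\step{1} Approximate $V$ uniformly near $\Bc$ by a field with components $X_j\mathsf P_j(X)$, where the $\mathsf P_j$ are polynomials. We can arrange that its time-one map sends $\Bc$ into $\operatorname{int}\Bc$, and that its flow is $\varepsilon/2$-close to $\varphi_t$ on $[0,1]$.

Introduce further variables $X_0,X_{m+1},\dots,X_N$. For each $j>m$, choose distinct indices $k(j),l(j)\in\{0,\dots,j-1\}$ in such a way that the relations
\begin{equation}\label{eq:slow}
X_0=1,\qquad X_j=X_{k(j)}X_{l(j)}\quad(j>m)
\end{equation}
make every non-constant monomial of the polynomials equal to some $X_j$ with $j>m$. This is possible because multiplication by $X_0$ copies a variable, so that squares are also available. Under \eqref{eq:slow} we then have $\mathsf P_j=a_j+\sum_{k>m}a_{jk}X_k$ for suitable real constants. Consider
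\begin{equation}\label{eq:pop}
\left\{
\begin{aligned}
\dot X_0&=X_0\Big(H(1-X_0)-2\sum\nolimits_{k\ge1}X_k\Big),\\
\dot X_j&=X_j\Big(a_j+X_0\sum\nolimits_{k>m}a_{jk}X_k\Big),&&1\le j\le m,\\
\dot X_j&=HX_j\big(X_{k(j)}X_{l(j)}-X_0X_j\big),&&m<j\le N .
\end{aligned}\right.
\end{equation}
For fixed $X_1,\dots,X_m>0$, the fast system is a triangular chain of logistic equations. Its equilibrium \eqref{eq:slow} is linearly stable and attracts the positive orthant.

Choose $R$ so that the values \eqref{eq:slow} lie in $(1/R,R)$ for all $(X_1,\dots,X_m)\in\Bc$. Let $\Kc'$ be the set where $(X_1,\dots,X_m)\in\Bc$ and the other variables lie in $[1/R,R]$. By Theorem \ref{th:tik}, for large $H$ the time-one map of \eqref{eq:pop} sends $\Kc'$ into its interior, and $(X_1,\dots,X_m)$ follows $\varphi_t$ with error less than $\varepsilon$. Fix such an $H$.

\step{2} Take modes $A_0,\dots,A_N$ with rationally independent frequencies $\xi_0,\dots,\xi_N$. Let $\iota=(\{j,k\},l)$ run over the choices of an unordered pair, with $j=k$ allowed, and an index $l\notin\{j,k\}$. For each $\iota$, add a mode $B_\iota$ with frequency $\xi_j+\xi_k-\xi_l$. All the frequencies are distinct. Put
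\[
e^\iota=e_j+e_k-e_l\in\mathbb Z^{N+1},\qquad
\mathsf m_\iota(A)=\begin{cases}2A_jA_k\bar A_l,&j\ne k,\\ A_j^2\bar A_l,&j=k,\end{cases}
\]
where $e_0,\dots,e_N$ is the standard basis.

The sum in \eqref{eq:amp} equals $\partial\mathcal H/\partial\bar Z_j$, where $\mathcal H$ is half the sum of $Z_k\bar Z_lZ_q\bar Z_j$ over all resonant quadruples. With $Z=(A,B)$ and $I_j=|A_j|^2$, rational independence gives
\begin{equation}\label{eq:ham}
\mathcal H=\Big(\sum_jI_j\Big)^2-\frac12\sum_jI_j^2+\sum_\iota\big(\bar B_\iota\mathsf m_\iota+B_\iota\bar{\mathsf m}_\iota\big)+O(|B|^2).
\end{equation}
Set $a_j=0$ for $j>m$. With $\epsilon>0$ and real constants $\gamma_\iota$ to be chosen, we take the pairs $(\sigma,c)$ to be
\[
\big(\tfrac H2,-\tfrac12\big)\ \text{ for }A_0,\qquad \big(\tfrac{a_j}2,\tfrac i\epsilon\big)\ \text{ for }A_j,\ j\ge1,\qquad \big(-\tfrac1{\epsilon^2},\tfrac{i\gamma_\iota}\epsilon\big)\ \text{ for }B_\iota .
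\]

Suppose that $A$ and $B/\epsilon$ stay in a fixed bounded set. Then $\dot A=O(1/\epsilon)$, and the difference $D_\iota=B_\iota/\epsilon-i\gamma_\iota\mathsf m_\iota(A)$ satisfies $\epsilon^2\dot D_\iota=-D_\iota+O(\epsilon)$. Hence
\begin{equation}\label{eq:slave}
D_\iota(t)=e^{-t/\epsilon^2}D_\iota(0)+O(\epsilon).
\end{equation}
We insert this in $\dot I_j=2\sigma_jI_j+2\Re(c_j\bar A_j\,\partial\mathcal H/\partial\bar A_j)$. For $j\ge1$, the coefficient $c_j$ is imaginary, so the first two terms of \eqref{eq:ham} contribute nothing. We obtain
\begin{equation}\label{eq:int}
\begin{aligned}
\dot I_0&=I_0\Big(H-I_0-2\sum\nolimits_{k\ge1}I_k\Big)+O(\epsilon),\\
\dot I_j&=a_jI_j-2\sum\nolimits_\iota\gamma_\iota e^\iota_j|\mathsf m_\iota|^2+O\big(\epsilon+e^{-t/\epsilon^2}\big),\qquad j\ge1 .
\end{aligned}
\end{equation}

\step{3} Three distinct indices $j,k,l$ give three choices of $\iota$, each with $|\mathsf m_\iota|^2=4I_jI_kI_l$. The corresponding vectors $(1,1,-1)$, $(1,-1,1)$ and $(-1,1,1)$ span $\R^3$. So for $j\ge1$, any multiple of $I_jI_kI_l$ can be placed in the $j$-th equation alone. Similarly, $\iota=(\{j,j\},0)$ places any multiple of $I_0I_j^2$ in the $j$-th equation alone. These are exactly the cubic terms in \eqref{eq:pop}. We can therefore choose the $\gamma_\iota$ so that \eqref{eq:int}, without its error terms, is \eqref{eq:pop} for $I_0=HX_0$ and $I_j=X_j$.

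Let $\Kc$ be defined by $X\in\Kc'$ and $|B_\iota|\le R'\epsilon$, where $R'$ exceeds the maximum of all $|\gamma_\iota\mathsf m_\iota|$ over $\Kc'$. The errors in \eqref{eq:int} have integral $O(\epsilon)$ on $[0,1]$. By Gronwall's inequality, $X$ stays $O(\epsilon)$-close to the solution of \eqref{eq:pop}. Together with \eqref{eq:slave}, this justifies the assumed bounds on all of $[0,1]$ by continuation. It also shows that $\Kc$ is a block for small $\epsilon$. Finally, we list $A_1,\dots,A_m$ first, and replace any vanishing coefficient $c_j$ by a small nonzero number.
\end{proof}

\subsection{Dynamics of the non-linear system}

\begin{Theorem}\label{th:univ}
Let $\Omega$ be any bounded interval, let $\theta<\Theta(0)$, and let $u=0$. For every $\Bc$, $V$ and $\varepsilon$ as above, there are a force $f_\infty\in C_c^\infty(\Omega)$, an equilibrium $U_\infty$ of \eqref{eq:model}, a time $t_*>0$, a bounded open set $\Uc\subset\Vf$, and continuous real-linear maps $\Lambda_1,\dots,\Lambda_m:\Vf\to\C$ such that the observable
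\[
\Pi(U)=\big(|\Lambda_1(U-U_\infty)|^2,\dots,|\Lambda_m(U-U_\infty)|^2\big)
\]
has the following properties.
\begin{itemize}
\item[(a)] $\Pi$ maps $\Uc$ onto $\operatorname{int}\Bc$ and has a continuous right inverse $\operatorname{int}\Bc\to\Uc$.
\item[(b)] The solutions starting in $\Uc$ are global and uniformly bounded, and $\Phi_{t_*}(\Uc)\subset\Uc$.
\item[(c)] $|\Pi(\Phi_{tt_*}U)-\varphi_t(\Pi(U))|<\varepsilon$ for all $U\in\Uc$ and $0\le t\le1$.
\end{itemize}
\end{Theorem}
By (b), property (c) applies again on each of the successive time intervals of length $t_*$.

\begin{proof}
Take the system \eqref{eq:amp} and its block $\Kc$ from Proposition \ref{pp:ode}. Take the family of Theorem \ref{th:family} with $n=4M$, and put $c_*=-\Lan/e(i\omega,0)\ne0$.

\step{1} Every nonzero complex number has a cube root with positive real part. Choose $d_j$ with $\Re d_j>0$ and $d_j^3\prod_{k\ne j}(\xi_j-\xi_k)^4=c_*/c_j$. For $h>0$, set
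\[
P(s)=\prod_{j=1}^M(s-i\xi_j)(s-i\xi_j+hd_j)^3 .
\]
Then $\tilde c_j:=h^3c_*/P'(i\xi_j)$ tends to $c_j$ as $h\to0$. Fix $h$ so small that $\Kc$ is still a block when each $c_j$ is replaced by $\tilde c_j$.

For small $\tau>0$, choose $p_\tau$ with $P_{p_\tau}(s)=\tau^nP(s/\tau)$. At this parameter, $\Af$ has the simple eigenvalues $\pm i\omega_j$, where $\omega_j=\omega+\tau\xi_j$. The other eigenvalues near $\pm i\omega$ have negative real parts. There are no further eigenvalues in $\{\Re s\ge0\}$, by Theorem \ref{th:family}(a) and the bound on $|s|$ in Section \ref{sec:lin}. So Theorem \ref{th:cm} applies at $p_\tau$.

\step{2} We compute the cubic normal form on the centre manifold at $p_\tau$; see \cite[Chapter 3]{HI}. All the $\omega_j$ are close to $\omega$. Hence there are no quadratic resonances, and the only cubic ones are $\omega_k-\omega_l+\omega_q=\omega_j$. A polynomial change of variables tangent to the identity brings the reduced equation to the form
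\[
\dot a_j=i\omega_ja_j+\sum_{\xi_k-\xi_l+\xi_q=\xi_j}C_{jklq}\,a_k\bar a_la_q+O(|a|^4).
\]
Let $w_j$ and $\psi_j$ be the solutions $w$ and $\psi$ at $(i\omega_j,p_\tau)$, and let $Q$ and $C$ be the forms of $\Nc$ at $y_{p_\tau}$. On the centre manifold,
\[
y-y_{p_\tau}=2\Re\Big(\sum_ja_jw_j+\sum_{k,q}a_ka_qw_{kq}\Big)+\sum_{k,l}a_k\bar a_lw_{k\bar l}+O(|a|^3).
\]
Comparison of the quadratic terms gives
\[
w_{kq}=-T(i\omega_k+i\omega_q)^{-1}Q(w_k,w_q),\qquad w_{k\bar l}=-2T(i\omega_k-i\omega_l)^{-1}Q(w_k,\bar w_l).
\]
We project the resonant cubic terms on the $j$-th eigenvector by means of \eqref{eq:res}. This yields
\[
C_{jklq}=-\frac{\int\psi_j\big[Q(w_k,w_{q\bar l})+Q(w_q,w_{k\bar l})+2Q(\bar w_l,w_{kq})+3C(w_k,w_q,\bar w_l)\big]}{\partial_sE(i\omega_j,p_\tau)} .
\]
As $\tau\to0$, all $w_j$ tend to $w(i\omega,0)$ and all $\psi_j$ tend to $\psi(i\omega,0)$. The operators $T(0)$ and $T(2i\omega)$ are invertible at $p=0$. So every integral above tends to $\Lan$. The denominator equals $e(i\omega_j,p_\tau)\tau^{n-1}P'(i\xi_j)$. Consequently,
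\[
\widetilde C_{jklq}:=h^3\tau^{n-1}C_{jklq}\longrightarrow\tilde c_j .
\]
Fix $\tau$ so small that $\Kc$ is a block for
\begin{equation}\label{eq:nf}
\dot Z_j=\sigma_jZ_j+\sum_{\xi_k-\xi_l+\xi_q=\xi_j}\widetilde C_{jklq}Z_k\bar Z_lZ_q .
\end{equation}
After multiplying the eigenvectors by $(h^3\tau^{n-1})^{1/2}$, the coefficients of the normal form become $\widetilde C_{jklq}$.

\step{3} By Theorem \ref{th:family}(c), there is a parameter $p=p_\tau+O(\epsilon^2)$ for which the eigenvalues $i\omega_j$ move to $i\omega_j+\epsilon^2\sigma_j$. Define $f_\infty$ by \eqref{eq:steady} with $y_\infty=y_p$, and put $U_\infty=(y_p,y_p/\lambda)$. Let $(a,U^s)$ be the spectral components of $U-U_\infty$, with eigenvectors depending smoothly on $p$. Set
\[
\Uc=\{U:\ a/\epsilon\in\operatorname{int}\Kc,\ \|U^s\|_{\Vf}<\epsilon\},\qquad \Lambda_j(U-U_\infty)=a_j/\epsilon,\qquad t_*=\epsilon^{-2}.
\]
Property (a) holds: a right inverse is given by $a_j=\epsilon\sqrt{X_j}$ for $j\le m$, with the other $a_j$ fixed and $U^s=0$.

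Consider a solution starting in $\Uc$, for as long as $t\le t_*$ and $\|U-U_\infty\|_{\Vf}\le R\epsilon$. Here $R$ is a large constant. Theorem \ref{th:cm} gives
\begin{equation}\label{eq:us}
\|U^s(t)-h_p(a(t))\|_{\Vf}\le C\epsilon e^{-ct},\qquad h_p(a)=O(\epsilon^2),
\end{equation}
with $C$ independent of $R$. The nonlinearity has Lipschitz constant $O(\epsilon)$ on this ball. So $a$ solves the reduced equation up to an error $O(\epsilon^2e^{-ct})$. In the variables $\tilde a=a+O(|a|^2)$ of Step 2, we obtain
\[
\dot{\tilde a}_j=(i\omega_j+\epsilon^2\sigma_j)\tilde a_j+\sum_{\xi_k-\xi_l+\xi_q=\xi_j}\widetilde C_{jklq}\,\tilde a_k\bar{\tilde a}_l\tilde a_q+O\big(\epsilon^4+\epsilon^2e^{-ct}\big).
\]
Thus $Z_j(\epsilon^2t)=\epsilon^{-1}e^{-i\omega_jt}\tilde a_j(t)$ solves \eqref{eq:nf} with an error whose integral is $O(\epsilon)$. By Gronwall's inequality, it stays $O(\epsilon)$-close to the solution of \eqref{eq:nf} with datum $a(0)/\epsilon\in\Kc$.

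This estimate and \eqref{eq:us} show that the bound $R\epsilon$ is not reached before time $t_*$, provided that $R$ is large and $\epsilon$ is small. They also give $\|U^s(t_*)\|_{\Vf}=O(\epsilon^2)<\epsilon$. Since $\Kc$ and $\pi$ are invariant under rotations of the phases, (b) and (c) follow from \eqref{eq:block}.
\end{proof}

The approximation in Theorem \ref{th:univ} is only uniform, but it is enough to force chaos. We use Manning's method of counting orbits in a universal cover \cite{Man}.

\begin{Corollary}\label{cor:chaos}
Let $\Omega$ be any bounded interval, let $\theta<\Theta(0)$, and let $u=0$. For some $f_\infty\in C_c^\infty(\Omega)$, the semiflow of \eqref{eq:model} has a compact forward invariant subset of $\Vf$ on which its topological entropy is positive.
\end{Corollary}
\begin{proof}
Let $\Sigma$ be the mapping torus of the toral automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, whose eigenvalues are $e^{\pm\varkappa}$ with $\varkappa>0$. Its universal cover is $\R^3$ with the metric $e^{2\varkappa x_3}dx_1^2+e^{-2\varkappa x_3}dx_2^2+dx_3^2$, and the suspension flow is generated by $\partial_3$.

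Embed $\Sigma$ in $(0,\infty)^m$. Let $\Bc$ be a closed tubular neighbourhood whose projection $\mathrm{pr}$ onto $\Sigma$ is defined on a slightly larger tube. Let $V$ be a lift of $\partial_3$ plus a large inward radial field. Then $\mathrm{pr}\circ\varphi_t$ follows the suspension flow. Apply Theorem \ref{th:univ} with small $\varepsilon$.

Project the segment $\{(v,0,0):0\le v\le1\}$ to $\Sigma$, and use (a) to obtain a continuous path $U_v$ in $\Uc$ above it. Lift the map $(v,t)\mapsto\mathrm{pr}\,\Pi(\Phi_{tt_*}U_v)$ to a continuous map $x(v,t)\in\R^3$ with $x(v,0)=(v,0,0)$. By (b) and (c), for each integer $j\ge0$ the point $x(v,j+1)$ lies within distance $C\varepsilon$ of $x(v,j)+(0,0,1)$. For small $\varepsilon$, it follows that
\[
x_3(v,j)\ge\frac j2,\qquad |x_1(v,j)-v|\le C\varepsilon\sum_{k\ge0}e^{-\varkappa k/2}\le\frac14 .
\]
So $x_1(\cdot,j)$ takes every value in $[\frac14,\frac34]$. We can therefore choose at least $\frac12e^{\varkappa j/2}$ parameters $v$ whose values $x_1(v,j)$ are $e^{-\varkappa j/2}$ apart. The corresponding points $x(v,j)$ have mutual distances at least $e^{-\varkappa}$.

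Fix $c>0$ smaller than $e^{-\varkappa}$ and than the injectivity radius of $\Sigma$. A fixed fraction of the chosen parameters lies in one interval of length less than $c$. For any two of these, the lifted orbits are at distance exactly $c$ at some time in $[0,j]$. Their projections to $\Sigma$ are then also at distance $c$. Since $\mathrm{pr}\circ\Pi$ is Lipschitz on these orbits, the two solutions are separated in $\Vf$ by a fixed amount at some time in $[0,jt_*]$. Thus the number of separated orbits grows at least at the exponential rate $\varkappa/(2t_*)$.

It remains to check that the forward orbit of the path is relatively compact. It is bounded by (b). Parabolic smoothing in \eqref{eq:semi} keeps $\widetilde w$ in a compact subset of $H^1_0(\Omega)$. The second component is the sum of its initial value times $e^{-\nu_0t}$ and $\int_0^te^{-\nu_0(t-s)}\widetilde w(s)\,ds$, so it also stays in a compact set. The closure of the forward orbit is the required set.
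\end{proof}

\appendix
\section{Proof of Proposition \ref{pp:landau}}\label{app}
We perturb the profile far to the left, where all the relevant functions are finite sums of exponentials. The first variation of $\Lan$ contains one exponential whose coefficient does not depend on the profile, and we show that this coefficient is nonzero.

\begin{proof}[Proof of Proposition \ref{pp:landau}]
Suppose that $\Lan=0$ for every profile of type $(n,\omega)$ and every $\omega$ in the interval given by Proposition \ref{pp:type}. Fix such a profile, with $b=1$ on $I=(-\infty,x_0)$. Unless stated otherwise, $g$ and $\rho_\pm$ are evaluated at $\zeta(i\omega)$.

\step{1} Let $\mathfrak R=\C[A,B]/(A^3,B^2)$, and let $\mathfrak m$ be the span of $A$, $B$, $A^2$, $AB$ and $A^2B$. Let $\mathsf M$ multiply $A^jB^l$ by $\mu(i(j-l)\omega)$. The condition $\Lan=0$ says exactly that there is $w_{21}$ for which
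\[
W=Aw+B\bar w+A^2w_{20}+ABw_{11}+A^2Bw_{21}\in H^1(\R;\mathfrak m)
\]
solves
\begin{equation}\label{eq:ring}
-\mathsf MW''+\Nc_0(Y+W)-\Nc_0(Y)=0 .
\end{equation}
With $\mathsf b=(Y+W)^\delta$, the linearization in $W$ is $\mathbb Lv=-\mathsf Mv''+(\mathsf bv)'+\theta\mathsf b^2v$. It is triangular with diagonal entries $L^{(j-l)}$, so it is Fredholm of index zero. The operators $A\partial_A$ and $B\partial_B$ are derivations of $\mathfrak R$ that commute with $\mathsf M$. Hence the kernel of $\mathbb L$ contains the three independent elements $A\partial_AW$, $B\partial_BW$ and $A^2Bw$.

Let $[\,\cdot\,]$ denote the coefficient of $A^2B$. The pairing $[\Psi v]$ identifies the dual of $\mathfrak m$ with $\mathfrak R/(A^2B)$. The transposed equation is
\begin{equation}\label{eq:adj}
-\mathsf M^t\Psi''-\mathsf b\Psi'+\theta\mathsf b^2\Psi=0\pmod{A^2B},
\end{equation}
where $\mathsf M^t$ multiplies $A^jB^l$ by $\mu(i(1-j+l)\omega)$. It has at least three independent solutions in $H^1$.

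If the constant term of a solution vanishes, then so do its coefficients of $A$ and $B$, because $L^{(0)}$ and $L^{(2)}$ are invertible. Its coefficients of $A^2$ and $AB$ then lie in one-dimensional kernels. Such solutions form a space of dimension at most two. We can therefore fix a solution $\Psi$ whose constant term equals $e^{\rho_-x}$ on $I$.

\step{2} Let $h\in C_c^\infty(I)$ be real, with $\int hx^ke^{gx}=0$ for $0\le k<n$. By Lemma \ref{lem:versal} and the implicit function theorem, $h$ is tangent to a smooth curve of profiles of type $(n,\omega)$. Along this curve \eqref{eq:ring} is solvable, and the kernel of $L^{(1)}$ stays one-dimensional. So $W$ varies smoothly if we choose $w_{21}$ orthogonal to $w$. Differentiating \eqref{eq:ring}, with $\dot Y=h/\delta$, gives
\[
\delta\,\mathbb L\dot W+\big((\mathsf b-1)h\big)'+\theta(\mathsf b^2-1)h=0 .
\]
Pairing with $\Psi$, we find that $\int h\,\Xi=0$, where
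\[
\Xi=\big[\theta(\mathsf b^2-1)\Psi-(\mathsf b-1)\Psi'\big].
\]
It follows that on $I$
\begin{equation}\label{eq:span}
\Xi\in\operatorname{span}\{x^ke^{gx},\ x^ke^{\bar gx}:\ 0\le k<n\}.
\end{equation}

\step{3} Let $\mathcal E_k$ be the set of sums of $k$ numbers of the form $\rho_+(\zeta(ij\omega))$, $-1\le j\le2$, with $\mathcal E_0=\{0\}$. Let $\mathcal E_k^*$ be obtained by adding to these sums one number $\rho_-(\zeta(ij\omega))$, $-1\le j\le2$. All these numbers are real-analytic functions of $\omega\in\R$. At $\omega=0$, the sets reduce to $\{k\rho_+\}$ and $\{\rho_-+k\rho_+\}$. So for $\omega$ outside a discrete set, the sets $\mathcal E_1,\mathcal E_2,\mathcal E_3$ are pairwise disjoint, and so are $\mathcal E_0^*,\dots,\mathcal E_3^*$. We consider only such $\omega$.

On $I$, we solve \eqref{eq:ring} and \eqref{eq:adj} by increasing degree. A coefficient of degree $k$ of $W$ satisfies a constant coefficient equation whose source has exponents in $\mathcal E_2\cup\dots\cup\mathcal E_k$. The characteristic root with positive real part lies in $\mathcal E_1$, so there is no resonance. The other root is excluded by decay at $-\infty$. Hence this coefficient is a combination of exponentials with exponents in $\mathcal E_1\cup\dots\cup\mathcal E_k$. In the same way, a coefficient of degree $k$ of $\Psi$ has exponents in $\mathcal E_0^*\cup\dots\cup\mathcal E_k^*$.

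Call the part with exponents in $\mathcal E_k$, respectively $\mathcal E_k^*$, the \emph{top part}. Top parts are determined recursively by top parts of lower degree, starting from $Ae^{\rho_+x}+Be^{\bar\rho_+x}$ and $e^{\rho_-x}$. In particular, they do not depend on the profile. The part of $\Xi$ with exponents in $\mathcal E_3^*$ is therefore a single term
\[
\Upsilon(\omega)\,e^{(\rho_-+2\rho_++\bar\rho_+)x}.
\]
Here $\Upsilon$ is a quotient of real-analytic functions on $\R$, and its denominator does not vanish at $\omega=0$. Since $g,\bar g\in\mathcal E_1^*$, relation \eqref{eq:span} forces $\Upsilon(\omega)=0$. This holds on an interval minus a discrete set, so $\Upsilon(0)=0$. We finish by showing that $\Upsilon(0)>0$.

\step{4} At $\omega=0$, both $\mathsf M$ and $\mathsf M^t$ are multiplication by $\mu=\mu(0)>0$. The recursion for the top parts becomes that for power series in $a=(A+B)e^{\rho_+x}$. Write
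\[
W=a+W_2a^2+W_3a^3,\qquad \mathsf b=1+b_1a+b_2a^2+b_3a^3,\qquad \mathsf r=\frac{\Psi'}{\Psi}=\rho_-+r_1a+r_2a^2 .
\]
Put $\varkappa=\mu\rho_->0$, so that $\mu\rho_+=1+\varkappa$ and $\theta=\rho_-(1+\varkappa)$.

Equation \eqref{eq:ring} expresses $\mu W''-W'-\theta W$ as a polynomial in $W$ and $W'$ with nonnegative coefficients and no linear terms. Moreover, $\mu k^2\rho_+^2-k\rho_+-\theta>0$ for $k\ge2$. Hence $W_3\ge0$, and $W_2=\delta(\rho_++\theta)/(2\rho_++3\theta)\ge\delta/3$. Thus
\[
b_1=\delta,\qquad b_2\ge b_1^2/3,\qquad b_3\ge0 .
\]
Equation \eqref{eq:adj} reads $\mu(\mathsf r'+\mathsf r^2)+\mathsf b\mathsf r=\theta\mathsf b^2$. Its terms of orders one and two give
\begin{align*}
(2+3\varkappa)r_1&=\rho_-(1+2\varkappa)b_1,\\
(3+4\varkappa)r_2&=\rho_-(1+2\varkappa)b_2+\theta b_1^2-b_1r_1-\mu r_1^2 .
\end{align*}
The first identity shows that $0<r_1<\rho_-b_1$ and $r_1\le\theta b_1/2$. In particular, $b_1r_1+\mu r_1^2<\theta b_1^2$. The second identity then gives
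\[
0<r_2\le\frac{4+5\varkappa}{3+4\varkappa}\,\rho_-b_2\le\frac43\,\theta b_2 .
\]
So the series $e^{-\rho_-x}\Psi=\exp\big(r_1a/\rho_++r_2a^2/(2\rho_+)\big)$ has constant term one and nonnegative coefficients. The number $\Upsilon(0)/3$ is the coefficient of $a^3$ in the product of this series with
\[
(\mathsf b-1)\big(\theta(\mathsf b+1)-\mathsf r\big)=(b_1a+b_2a^2+b_3a^3)\big((2\theta-\rho_-)+(\theta b_1-r_1)a+(\theta b_2-r_2)a^2\big),
\]
taken modulo $a^4$. In the last expression the coefficients of $a$ and $a^2$ are positive. The coefficient of $a^3$ is at least $\frac12\theta b_1b_2-\frac13\theta b_1b_2>0$. Therefore $\Upsilon(0)>0$, which is the desired contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABM} W. Akram, M. Bag and M. T. Mohan, \emph{Feedback stabilizability of a generalized Burgers-Huxley equation with kernel around a non-constant steady state}, arXiv:2503.21887.
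\bibitem{ABM2} W. Akram, M. Bag and M. T. Mohan, \emph{Stabilizability of 2D and 3D Navier-Stokes equations with memory around a non-constant steady state}, arXiv:2502.00517.
\bibitem{AM} W. Akram and D. Mitra, \emph{Local stabilization of viscous Burgers equation with memory}, Evol. Equ. Control Theory \textbf{11} (2022).
\bibitem{CM} A. Cialdea and V. Maz'ya, \emph{Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients}, J. Math. Pures Appl. \textbf{84} (2005).
\bibitem{DP} E. N. Dancer and P. Pol\'a\v{c}ik, \emph{Realization of vector fields and dynamics of spatially homogeneous parabolic equations}, Mem. Amer. Math. Soc. \textbf{140} (1999), no. 668.
\bibitem{DFG} B. R. Duffy, P. Freitas and M. Grinfeld, \emph{Memory driven instability in a diffusion process}, SIAM J. Math. Anal. \textbf{33} (2002).
\bibitem{FP} B. Fiedler and P. Pol\'a\v{c}ik, \emph{Complicated dynamics of scalar reaction diffusion equations with a nonlocal term}, Proc. Roy. Soc. Edinburgh Sect. A \textbf{115} (1990).
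\bibitem{HI} M. Haragus and G. Iooss, \emph{Local bifurcations, center manifolds, and normal forms in infinite-dimensional dynamical systems}, Springer, 2011.
\bibitem{Hen} D. Henry, \emph{Geometric theory of semilinear parabolic equations}, Lecture Notes in Math. 840, Springer, 1981.
\bibitem{KMR} A. Khan, S. Mahajan and S. S. Rodrigues, \emph{Dynamic output-based feedback stabilizability for linear parabolic equations with memory}, arXiv:2504.20235.
\bibitem{KV} V. Kozlov and S. Vakulenko, \emph{On chaos in Lotka-Volterra systems: an analytical approach}, Nonlinearity \textbf{26} (2013).
\bibitem{Man} A. Manning, \emph{Topological entropy for geodesic flows}, Ann. of Math. \textbf{110} (1979).
\bibitem{Mat} H. Matano, \emph{Convergence of solutions of one-dimensional semilinear parabolic equations}, J. Math. Kyoto Univ. \textbf{18} (1978).
\bibitem{ODRK} W. E. Olmstead, S. H. Davis, S. Rosenblat and W. L. Kath, \emph{Bifurcation with memory}, SIAM J. Appl. Math. \textbf{46} (1986).
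\bibitem{Pog} A. Poggio, \emph{Bilinear embedding for perturbed divergence-form operator with complex coefficients on irregular domains}, arXiv:2406.00774.
\bibitem{Pol} P. Pol\'a\v{c}ik, \emph{High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations}, J. Differential Equations \textbf{119} (1995).
\bibitem{SK} S. P. Singh and S. Kundu, \emph{Global stabilization and finite element analysis of the viscous Burgers' equation with memory subject to Neumann boundary feedback control}, arXiv:2602.01321.
\bibitem{SAMN} B. P. K. Sistla, W. Akram, D. Mitra and V. Natarajan, \emph{LQR based $\omega$-stabilization of a heat equation with memory}, arXiv:2504.01098.
\bibitem{SN} B. P. K. Sistla and V. Natarajan, \emph{LQR based stabilization of an 1D heat equation with advection and memory effects}, arXiv:2606.18761.
\bibitem{Tik} A. N. Tikhonov, \emph{Systems of differential equations containing small parameters in the derivatives}, Mat. Sb. \textbf{31} (1952).
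\bibitem{Vak} S. Vakulenko, \emph{Complex attractors and patterns in reaction-diffusion systems}, J. Dynam. Differential Equations \textbf{30} (2018).
\bibitem{Zel} T. I. Zelenyak, \emph{Stabilization of solutions of boundary value problems for a second order parabolic equation with one space variable}, Differential Equations \textbf{4} (1968).
\end{thebibliography}

\end{document}
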